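# TREES AND THE MINIMIZATION OF GLOBALLY CONVEX FUNCTIONS IN MINKOWSKI SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is δ-convex, in the sense of Hu, Klee and Larman, if it obeys the convexity inequality on collinear triples whose points are at least δ/2 apart. It is shown here that, in every $d$-dimensional normed space $E$, one geometric constant governs how well such functions can be minimized from their values. This constant $\kappa(E)$ is the infimal radius of a ball containing a 1-separated dyadic tree of mean height $d$. A 1-Lipschitz δ-convex function on a ball of radius $R$ can be minimized to within $O(\kappa(E)\delta)$ by a randomized algorithm whose number of evaluations is polynomial in $d$ and $R/\delta$. Conversely, when $R=d\delta$ and $1\le t\le c\sqrt d$, an error below $c\kappa(E)\delta/t$ requires at least $\frac49e^{t^2/8}-1$ evaluations. Thus the error attainable with polynomially many evaluations is determined for every norm up to a factor of order $\sqrt{\log d}$. It is of order $\delta$ for the "max" norm, independently of the dimension, and of order $\delta\sqrt d/\log d$ for the $l^1$ norm. Algorithms are also given for bounded Borel functions, with no assumption of continuity.

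**Key words.** globally convex, minimum, oracle complexity, dyadic tree, uniform convexity, random walk, norm

**AMS subject classifications.** 90C26, 90C56, 46B20, 52A21, 68Q17

**Introduction.** Hu, Klee and Larman [HKL] proposed a model of optimization with two ingredients:

(a) the feasible region is a convex subset of a Minkowski space $E$, that is, of a real normed space of finite dimension $d$;

(b) the objective function is convex at distances of order $\delta$ and larger, but may have "blips" at smaller distances.

They proved that a minimum over a δ-neighborhood is then a global minimum. They also showed how the distance from a maximizer to the extreme points is controlled by a constant $\rho(E)$ of the space. Their motivation was the need for fast algorithms that come reasonably close to the optimum. That motivation raises two questions.

(Q1) How close to the minimum can one come with polynomially many evaluations?

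(Q2) Which feature of the norm decides this?

The present paper answers both questions for every Minkowski space, up to a factor of order $\sqrt{\log d}$.

Consider a fair game in which a point $p$ moves to $p+h$ or $p-h$ on the toss of a coin. The player chooses each $h$, subject to $\|2h\|\ge1$, and may stop at any time. Let $\kappa(E)$ be the infimal radius of a ball inside which the game can be made to last $d$ moves on average. Always $\frac12\le\kappa(E)\le\sqrt d$.

Let $\operatorname{err}(E,N)$ be the infimum of the numbers $a$ with the following property: some randomized algorithm, using $N$ evaluations, comes within $a\delta$ of the minimum, with probability at least $2/3$, for every 1-Lipschitz δ-convex function on the ball of radius $d\delta$. By scaling, this does not depend on $\delta$. Our main results, Theorems 3.3 and 4.4, imply that

$$
\frac{c\,\kappa(E)}{\sqrt{b\log d}}\ \le\ \operatorname{err}(E,d^{\,b})\ \le\ c'\kappa(E) \tag{1}
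$$

whenever $b$ exceeds an absolute constant and $d$ is large in terms of $b$. Here $c$ and $c'$ are absolute constants. The upper bound holds on a ball of any radius $R$, at a cost polynomial in $d$ and $R/\delta$.

For the spaces $\mathbb R^d_p$ with the $l^p$ norm, and for fixed large $b$, the orders of magnitude are as follows.

| Space | $\kappa(E)$ | $\operatorname{err}(E,d^b)$ |
|---|---|---|
| $p=1$ | $\sqrt{d/\log d}$ | $\sqrt d/\log d$ |
| fixed $1<p\le2$ | $\sqrt d$ | $\sqrt{d/\log d}$ |
| $2<p<\infty$ | $d^{1/p}$ | between $d^{1/p}/\sqrt{\log d}$ and $d^{1/p}$ |
| $p=\infty$ | $1$ | $1$ |

Thus neither side of (1) can be improved in terms of $\kappa(E)$ alone.

Continuity was deliberately not assumed in [HKL], and Theorem 3.4 dispenses with it. For example, let $\varphi$ be a Borel δ-convex function from a box in $\mathbb R^d_\infty$ to $[0,1]$, and let $\epsilon\ge2000e^{-d/20}$. Then one can find a point whose value exceeds by at most $\epsilon$ the supremum of $\varphi$ on *any* cube of side $6\delta$ in the box. The cost is polynomial in $d$, $1/\epsilon$, and the ratio of the box's diameter to $\delta$.

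The constants for minimization and maximization are linked by the inequality $\kappa(E)\rho(E)\le2(d+1)$. Hence every space in which maxima are as poorly located as possible is one in which minima are as easy to approach as possible, up to constant factors.

Earlier work on δ-convexity, such as [Ph1] [Ph2], concerns its analytic properties. The closest algorithmic work concerns functions that are uniformly close to convex ones. Belloni, Liang, Narayanan and Rakhlin [BLNR], building on [AK], attain an error of order $d$ times the distance to a convex function. Blips can have height of order $\delta$, so this gives only $O(d\delta)$ here. Li and Risteski [LR] improve that algorithm on Euclidean domains of small diameter. They, and earlier Singer and Vondrák [SV], obtain lower bounds by hiding a random direction. We borrow that idea, but must carry it out without any symmetry of the norm and while keeping exact convexity at large distances.

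The opposition between trees and uniform convexity is due to James [Ja], Enflo [En] and Pisier [Pi]. It has been used to characterize the rates of mirror descent [SST], where uniform convexity helps the algorithm. Here it has the opposite effect. If there is a tall tree in a small ball, averaging over the tree nearly removes the blips. If there is none, there is a uniformly convex function whose curvature can support enough blips to conceal a minimum.

The sections are: 1. Global convexity and trees; 2. Balls without tall trees; 3. Finding minima; 4. Hiding minima; 5. Estimation of $\kappa(E)$.

## 1. Global convexity and trees

STANDING HYPOTHESES: $E$ is a Minkowski space of dimension $d\ge2$ with unit ball $B$, and $\delta>0$. The letters $c,c',c_0,c_1,\dots$ denote positive absolute constants; those without subscripts may change from line to line. An *algorithm* is randomized, knows $E$, $\delta$ and the domain, and learns about the objective function only by evaluating it. It must succeed with probability at least $2/3$. Its *cost* is the number of evaluations.

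Following [HKL], a function $\varphi$ on a convex set is *δ-convex* if

$$\varphi(y)\le\lambda\varphi(x)+(1-\lambda)\varphi(z)$$

whenever $0<\lambda<1$ and the point $y=\lambda x+(1-\lambda)z$ is at distance at least $\delta/2$ from both $x$ and $z$. Write

$$\Delta_\varphi(x,z)=\tfrac12\varphi(x)+\tfrac12\varphi(z)-\varphi\big(\tfrac12(x+z)\big).$$

The weaker property of *midpoint δ-convexity* asks that $\Delta_\varphi(x,z)\ge0$ whenever $\|x-z\|\ge\delta$. Our algorithms need only the weaker property, and our examples have the stronger one.

An *$s$-tree* is a rooted tree, finite or infinite, whose nodes are labeled by points of $E$, not necessarily distinct. Each node is either a leaf or an inner node with two children. An inner node is the midpoint of its children, and these are at distance at least $s$ from each other.

Let $T$ be the length of a branch chosen by fair coin tosses. The *mean height* of the tree is

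$$\mathbf E\,T=\sum_{p\text{ inner}}2^{-\operatorname{depth}(p)}.$$

For real $n\ge1$, define

$$\kappa_n=\kappa_n(E)=\inf\{r:\ rB\text{ contains a 1-tree of mean height at least }n\},$$

and let $\kappa=\kappa(E)=\kappa_d(E)$.

**1.1 LEMMA.** *For each positive integer $m$, $\kappa_{m^2n}\le m\kappa_n$. Also, $\frac12\le\kappa_n\le\sqrt n$.*

*Proof.* Dilate a 1-tree by the factor $m$. Replace each move from $p$ to $p\pm mh$ by a simple random walk with steps $\pm h$, stopped on reaching $p\pm mh$. The walk stays between these two points, ends at each with probability $\frac12$, and has mean duration $m^2$. This proves the first assertion. The second follows because $\kappa_1=\frac12$ and $\kappa_n$ is nondecreasing in $n$. □

**1.2 LEMMA.** *For each $n\ge1$, the ball $5\kappa_n\delta B$ contains a finite $2\delta$-tree with root $0$ such that $\mathbf ET\ge n/2$ and $\mathbf P(T\ge n/4)\ge1/8$.*

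*Proof.* By truncation, $\frac54\kappa_nB$ contains a finite 1-tree of mean height at least $n/2$. Among the subtrees formed by a node and all its descendants, take one of greatest mean height $m\ge n/2$. In this subtree, $\mathbf E(T-k)_+\le m\,\mathbf P(T>k)$ for each integer $k\ge0$. Hence

$$\mathbf ET^2\le2\sum_{k\ge0}\mathbf E(T-k)_+\le2m^2,$$

and the Paley–Zygmund inequality gives $\mathbf P(T\ge m/2)\ge1/8$. Translate the root to $0$ and dilate by $2\delta$. □

The next lemma explains the role of trees. When a globally convex function is averaged over a tree, its defects of convexity telescope, and only the root and the leaves contribute.

**1.3 LEMMA.** *Suppose that $r_0B$ contains a finite $2\delta$-tree whose root $0$ is an inner node. Let $Q$ be convex, let $\psi$ be midpoint δ-convex on $Q+r_0B$, and let $0<q\le1$. Put $w_p=(q/2)^{\operatorname{depth}(p)}$, $W=\sum_{p\text{ inner}}w_p$, and*

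$$F(x)=\frac1W\sum_{p\text{ inner}}w_p\,\psi(x+p),\qquad \Theta(x)=\frac1W\Big(\sum_{p\text{ leaf}}w_p\,\psi(x+p)-\psi(x)\Big).$$

*Then for all $x,z\in Q$, however close together,*

$$F\big(\tfrac12(x+z)\big)\le\frac1{2q}\big(F(x)+\Theta(x)+F(z)+\Theta(z)\big).$$

*Proof.* Let $y=\frac12(x+z)$, and let $p$ be an inner node with children $p\pm h$, so that $\|h\|\ge\delta$. We claim that

$$\psi(y+p)\le\tfrac14\sum_{\pm}\big(\psi(x+p\pm h)+\psi(z+p\pm h)\big).\tag{2}$$

If $\|x-z\|\ge\delta$, apply midpoint δ-convexity to the pair $x+p,\ z+p$, and then to the pairs $x+p\pm h$ and $z+p\pm h$.

If $\|x-z\|<\delta$, apply it to the pair $x+p+h,\ z+p-h$ and to the pair $x+p-h,\ z+p+h$. Each of these pairs has midpoint $y+p$, and its points are more than $\delta$ apart.

Now multiply (2) by $w_p$, which is $2/q$ times the weight of either child, and sum over the inner nodes. Every node except the root occurs exactly once as a child. □

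## 2. Balls without tall trees

The first lemma is a quantitative form of Enflo's construction [En]; see also [Pi]. The passage to the convex envelope follows an idea of Grelier and Raja [GR].

**2.1 LEMMA.** *There is a convex function $V:2B\to[0,1]$ such that*

$$\Delta_V(x,z)\ge\frac{\kappa^2\|x-z\|^2}{1024\,d}\qquad\text{whenever }\|x-z\|\ge16/\kappa.$$

*Proof.* Let $K=\frac12\kappa B$. For $x\in K$, let $d-U(x)$ be the supremum of the mean heights of the 1-trees in $K$ with root $x$. Then $0\le U\le d$. Joining two trees at the midpoint of their roots shows that $\Delta_U(x,z)\ge1$ whenever $\|x-z\|\ge1$.

Let $\hat U(x)$ be the infimum of $\mathbf EU(X)$ over the finitely valued random points $X$ of $K$ with mean $x$. Then $\hat U$ is convex, with values in $[0,d]$.

Suppose that $\mathbf EU(X)\le\hat U(x)+\theta$, and let $X'$ be an independent copy of $X$. Replace $X$ by $\frac12(X+X')$ on the event $\|X-X'\|\ge1$. By symmetry, this preserves the mean and lowers the expectation of $U$ by at least the probability of that event. The probability is therefore at most $\theta$. By Jensen's inequality,

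$$\mathbf E(\|X-x\|-1)_+\le\mathbf E(\|X-X'\|-1)_+\le\kappa\theta,$$

so $\mathbf P(\|X-x\|>\frac32)\le2\kappa\theta$.

Now let $\|x-z\|\ge4$, and choose such random points $X$ and $Z$ for $x$ and $z$. Then $\|X-Z\|\ge1$ except with probability at most $4\kappa\theta$. Using $\frac12(X+Z)$ to bound $\hat U$ at the midpoint, and letting $\theta\to0$, we obtain $\Delta_{\hat U}(x,z)\ge1$.

With $m=\lfloor\|x-z\|/4\rfloor$, divide $[x,z]$ equally by points $x_{-m},\dots,x_m$. Then

$$\Delta_{\hat U}(x,z)=\sum_{|i|<m}(m-|i|)\,\Delta_{\hat U}(x_{i-1},x_{i+1})\ge m^2\ge\|x-z\|^2/64.$$

Take $V(x)=\hat U(\kappa x/4)/d$. □

The function $V$ selects a Euclidean structure. The concentration argument in the next proof is of the kind used in [ABV].

**2.2 LEMMA.** *There is a Euclidean norm $|\cdot|$ on $E$, with unit ball $D$ and standard Gaussian vector $g$, such that*

(i) *$\|x\|\le c_1\kappa^{-1}\sqrt d\,|x|$ for all $x$;*

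(ii) *$\mathbf P(sg\in w+B+D)\le4^{-d}$ for all $w\in E$ and $s\ge300/\sqrt d$.*

*Proof.* Let $X$ be a random point of $B$ with density proportional to $e^{-dV}$. Let $y$ be a linear functional of norm 1, and let $m$ be a median of $y(X)$. For $u\ge16/\kappa$, the sets $\{y\le m\}$ and $\{y\ge m+u\}$ are at distance at least $u$. Lemma 2.1 and the Prékopa–Leindler inequality therefore give

$$\mathbf P(y(X)\le m)\;\mathbf P(y(X)\ge m+u)\le e^{-\kappa^2u^2/512}.$$

The same argument applies to $-y$, so $\operatorname{Var}y(X)\le c/\kappa^2$.

Let $\Sigma$ be the covariance matrix of $X$ in any coordinates, and put $|x|^2=x^{\mathsf T}\Sigma^{-1}x/(8d)$. The maximum of $y$ on $D$ is $(8d\operatorname{Var}y(X))^{1/2}$, which proves (i).

Since $\mathbf E|X-\mathbf EX|^2=\frac18$, the set $B_0=B\cap(\mathbf EX+\frac12D)$ has probability at least $\frac12$. As $0\le V\le1$, it follows that $\operatorname{vol}B_0\ge\frac12e^{-d}\operatorname{vol}B$.

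Take a maximal set of points of $B$ at mutual Euclidean distances greater than 1. The corresponding translates of $B_0$ are disjoint subsets of $2B$, so there are at most $2(2e)^d\le e^{3d}$ such points. Thus $B+D$ is covered by at most $e^{3d}$ translates of $2D$.

A Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence $sg$ lies in any one translate with probability at most $\big(2\sqrt e/(s\sqrt d)\big)^d$. Since $2e^{7/2}<75$, assertion (ii) follows. □

## 3. Finding minima

We first treat functions that are convex up to a factor close to 1. The method is that of [AK] and [LS], with a power of the function in place of an exponential, as in [CDV]. Two results of Lovász and Simonovits [LS] are used.

*Localization.* If two integrable lower semicontinuous functions on $\mathbb R^d$ have positive integrals, then both have positive integrals along some segment with respect to a weight $\ell^{d-1}$, where $\ell$ is affine and nonnegative on the segment.

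*Mixing.* Suppose that a lazy reversible Markov chain has stationary law $\pi$ and conductance $\Phi$, and that its initial law is at most $H\pi$. After $k$ steps, its law is within $\sqrt H(1-\Phi^2/2)^k$ of $\pi$ in total variation.

**3.1 LEMMA.** *Let $M\ge2$ and $0<\eta\le1/20$. In Euclidean $d$-space, let $Q$ be a compact convex union of unit balls, of diameter at most $M$. Let $f:Q\to[1,M]$ be $M$-Lipschitz, with*

$$f\big(\tfrac12(x+z)\big)\le\tfrac12e^{\eta}\big(f(x)+f(z)\big)\qquad(x,z\in Q).\tag{3}$$

*Suppose that for each $x$ one can draw independent samples in $[1,M]$ with mean $f(x)$. Then $(dM)^ce^{c\eta d}$ samples suffice to find, with probability at least $0.9$, a point at which $f\le64\min f$.*

*Proof.* We first show that, with $x_\lambda=(1-\lambda)x_0+\lambda x_1$,

$$f(x_\lambda)^2\le e^{5\eta}L(\lambda),\qquad\text{where }L(\lambda)=(1-\lambda)f(x_0)^2+\lambda f(x_1)^2.\tag{4}$$

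Let $m$ be the maximum of $f(x_\lambda)^2/L(\lambda)$ on $[0,1]$. By symmetry, assume it is attained at some $\lambda\le\frac12$. By (3) and the Cauchy–Schwarz inequality,

$$mL(\lambda)\le\tfrac14e^{2\eta}\Big(\sqrt{L(0)}+\sqrt{mL(2\lambda)}\Big)^2\le\tfrac12e^{2\eta}(1+m)L(\lambda).$$

Thus $m\le e^{2\eta}/(2-e^{2\eta})\le e^{5\eta}$.

Let $\pi$ be the probability measure on $Q$ with density proportional to $f^{-4d}$, and let $a=\min f^2$. By (4), contraction toward a minimizer in the ratio $1/u$, for $u\ge1$, carries $\{f^2\le ua\}$ into $\{f^2\le3a\}$. Hence

$$\pi\{2^ja<f^2\le2^{j+1}a\}\le2^{(j+1)d}(3/2^j)^{2d}=(18/2^j)^d.$$

Summing over $j\ge12$ gives $\pi\{f>64\min f\}<0.01$. It remains to sample approximately from $\pi$.

For this we need an isoperimetric inequality. If $Q$ is partitioned into Borel sets $A_1,A_2,A_3$, with $A_1$ and $A_2$ at distance at least $3\theta$, then

$$\pi(A_3)\ge e^{-10\eta d}\,\frac\theta M\,\min\{\pi(A_1),\pi(A_2)\}.\tag{5}$$

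To prove this, replace $A_1$ and $A_2$ by their open $\theta$-neighborhoods in the interior of $Q$, and $A_3$ by the rest of $Q$. If (5) fails, localization gives a segment in $Q$ and a weight $w=f^{-4d}\ell^{d-1}$ such that, along the segment,

$$\int_{A_3}w<e^{-10\eta d}\frac\theta M\int_{A_i}w\qquad(i=1,2).$$

Choose $z_i\in A_i$ on the segment with $w(z_i)\ge M^{-1}\int_{A_i}w$. The function $w^{-1/(2d)}$ is the quotient of $f^2$ by a concave function. So (4) gives $w\ge e^{-10\eta d}\min_iw(z_i)$ on $[z_1,z_2]$. A part of $[z_1,z_2]$ of length at least $\theta$ lies in $A_3$, and this is a contradiction.

Now let $s=1/(10dM)$ and consider the following walk. From $x$, stay put with probability $\frac12$. Otherwise propose a uniform point $x'$ of the ball of radius $s$ about $x$. If $x'\in Q$, accept it with probability $\min\{1,(f(x)/f(x'))^{4d}\}$, which is at least $e^{-0.4}>\frac12$. The walk is reversible with respect to $\pi$.

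At least one third of the proposals lie in $Q$. Indeed, $x$ belongs to a unit ball in $Q$. If $\nu$ is a unit vector pointing from $x$ toward its center, this ball contains every proposal with $\langle x'-x,\nu\rangle\ge s^2/2$.

For two points at distance at most $s/(10d)$, the proposal balls share at least nine tenths of their volume. The two transition laws therefore have a common part of mass at least $\frac14(\frac13-\frac1{10})>\frac1{20}$.

Given a Borel set $A\subset Q$, let $A_1\subset A$ and $A_2\subset Q\setminus A$ consist of the points from which the probability of changing sides is less than $1/40$. These sets are at distance at least $s/(10d)$. With $A_3$ denoting the rest of $Q$, the stationary flow out of $A$ is at least $\pi(A_3)/80$. Either $A_3$ has at least half the measure of the smaller side, or both $A_1$ and $A_2$ do. By (5),

$$\Phi\ge c\,e^{-10\eta d}(dM)^{-2}.$$

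Start from the uniform law on a unit ball in $Q$, which is at most $M^{5d}\pi$. After $k\le(dM)^ce^{20\eta d}$ steps, the law of the walk is within $0.01$ of $\pi$.

Finally, replace each required value of $f$ by the average of $N$ fresh samples. The acceptance probability is $4d$-Lipschitz in each of the two values, so each transition law changes by at most $8dM/\sqrt N$. With $N\ge(800dMk)^2$, the total change is at most $0.01$. □

For a function $\varphi$ on a compact convex set $C$ that contains a ball of radius $r$, define the *minimum at resolution $r$* by

$$\varphi_r=\inf\Big\{\sup_{x+rB}\varphi:\ x+rB\subset C\Big\}.$$

If $C$ is a ball and $\varphi$ is 1-Lipschitz, then $\varphi_r\le\min\varphi+2r$.

**3.2 LEMMA.** *Let $C$ be a compact convex set containing a ball of radius $r>2\delta$. Let $\varphi$ be Borel and midpoint δ-convex on $C$, with values in a known interval of length $\omega$. Let $\epsilon>0$ and $0<\eta\le1/20$. Suppose that $(r-2\delta)B$ contains a finite $2\delta$-tree with root $0$, and that either*

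(i) *$\varphi$ is 1-Lipschitz and $r\le\eta\epsilon\,\mathbf ET$; or*

(ii) *$\omega=1$, $\epsilon\le1$, and $\mathbf Ee^{-\eta T}\le\epsilon/2$.*

*Then some algorithm finds a point at which $\varphi\le\varphi_r+631\epsilon$. Its cost is at most $M^ce^{c\eta d}$, where $M=d(2+\omega/\epsilon+\operatorname{diam}C/\delta)$.*

*Proof.* The algorithm carries out the procedure below for each level $\tau$ in a grid of spacing $\epsilon$ that begins at the bottom of the given interval and passes its top. It returns the best point evaluated. We need consider only the level for which $\varphi_r<\tau\le\varphi_r+\epsilon$.

By John's theorem there is an ellipsoid $J$ with $J\subset B\subset\sqrt d\,J$. Use $\delta J$ as the Euclidean unit ball, and put

$$Q=\{x:x+rB\subset C\}+\delta J.$$

With $u$ uniform in $\delta J$, define

$$\psi(x)=\mathbf E\,(\varphi(x+u)-\tau)_+\qquad\big(x\in Q+(r-2\delta)B\big).$$

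Then $\psi$ is midpoint δ-convex and has values in $[0,\omega]$. It is $d\omega$-Lipschitz for the Euclidean norm, being an average over unit balls. In case (i) it is also 1-Lipschitz for $\|\cdot\|$.

Form $F$ as in Lemma 1.3, with $q$ chosen below, and let $f=1+F/\epsilon$. We verify (3).

In case (i), take $q=1$. Then $W=\mathbf ET$ and the weights of the leaves have sum 1. Hence $\Theta\le r/W\le\eta\epsilon$, and (3) follows because $f\ge1$.

In case (ii), take $q=e^{-\eta}$. The weights of the leaves have sum $\mathbf Eq^T\le\epsilon/2$, and

$$W=\frac{1-\mathbf Eq^T}{1-q}\ge\frac1{2(1-q)}.$$

Hence $\Theta\le\epsilon(1-q)$. This gives $\epsilon+(F+\Theta)/q\le(\epsilon+F)/q$, and (3) follows again.

A sample with mean $f(x)$ requires one evaluation of $\varphi$, at $x+p+u$, where the inner node $p$ is chosen with probability $w_p/W$. By the choice of $\tau$, $\min f=1$. With probability at least $0.9$, Lemma 3.1 supplies a point $x$ with $F(x)\le63\epsilon$. By Markov's inequality, one further sample then satisfies $\varphi(x+p+u)\le\tau+630\epsilon$ with probability at least $0.9$. □

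**3.3 THEOREM.** *Let $1\le n\le d$ and $r=9\kappa_n(E)\delta$. Let $C$ be a compact convex set containing a ball of radius $r$. There is an algorithm of cost at most*

$$(d\operatorname{diam}C/\delta)^c\,e^{cd/n}$$

*that finds, for each 1-Lipschitz midpoint δ-convex function $\varphi$ on $C$, a point at which $\varphi\le\varphi_r+c'r$.*

*In particular, on a ball of any radius $R\ge\delta$, such a function can be minimized to within $c'\kappa(E)\delta$ at cost $(dR/\delta)^c$.*

*Proof.* One evaluation confines the values of $\varphi$ to an interval of length $2\operatorname{diam}C$. Since $\kappa_n\ge\frac12$, the tree of Lemma 1.2 lies in $(r-2\delta)B$. Apply Lemma 3.2(i) with $\epsilon=40r$ and $\eta=1/(20n)$.

For the last assertion, take $n=d$. If $R<r$, every point of the ball is already good enough. □

**3.4 THEOREM.** *Let $0<\epsilon\le1$, and suppose that either*

(i) *$E$ is arbitrary and $r=c'\kappa(E)\,\delta\log(2/\epsilon)$, for a suitable absolute constant $c'$; or*

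(ii) *$E=\mathbb R^d_p$ with $2\le p\le\infty$, $r=3d^{1/p}\delta$, and $\epsilon\ge2000e^{-d/20}$.*

*Let $C$ be a compact convex set containing a ball of radius $r$. There is an algorithm of cost at most $\big(d\operatorname{diam}C/(\delta\epsilon)\big)^c$ that finds, for each Borel midpoint δ-convex function $\varphi:C\to[0,1]$, a point at which $\varphi\le\varphi_r+\epsilon$.*

*Proof.* We apply Lemma 3.2(ii) with $\epsilon'=\epsilon/631$ in place of $\epsilon$.

For (i), let $\eta=1/(20d)$. The tree of Lemma 1.2, with $n=d$, satisfies

$$\mathbf Ee^{-\eta T}\le1-\tfrac18(1-e^{-1/80}).$$

Attach a translate of this tree at each leaf, and repeat until there are $j$ layers. The expectation is raised to the power $j$, and the new tree lies in $5j\kappa\delta B$. So $j\le c\log(2/\epsilon)$ layers suffice.

For (ii), use the tree whose nodes are $\delta(\pm e_1\pm\cdots\pm e_k)$ for $0\le k\le d$, where the $e_i$ are the standard basis vectors. It lies in $d^{1/p}\delta B$ and has $T=d$. Take $\eta=d^{-1}\log(2/\epsilon')$, which is at most $1/20$. □

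For a box in $\mathbb R^d_\infty$, every step of the algorithm in case (ii) is explicit, and the number of arithmetic operations is also polynomial. For an arbitrary norm, no claim is made about the time needed to find a good tree.

## 4. Hiding minima

In this section $V$, $|\cdot|$, $D$ and $g$ are as in Section 2. Gradients refer to the inner product of $|\cdot|$, and $\|y\|_*=\max_{x\in B}\langle y,x\rangle$. Put

$$\sigma=300/\sqrt d,\qquad\alpha=1+\sigma^2d,\qquad S=2\alpha+4,\qquad A=9S^2,\qquad\Lambda=32(A+2).$$

All of these except $\sigma$ are absolute constants.

We first construct the convex function that the algorithm will see. Property (e) below allows it to support blips, and property (f) shows that it is curved in a random direction.

**4.1 LEMMA.** *There is a differentiable convex function $G:E\to[0,\infty[$ with the following properties, where $\Omega=\{G\le\Lambda/8\}$.*

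(a) *$G$ is $(\Lambda+1)$-Lipschitz for $\|\cdot\|$, and $\nabla G$ is 2-Lipschitz for $|\cdot|$.*

(b) *Each affine function $\ell\le G$ with gradient $y$ satisfies $\ell(0)\le\alpha-\frac12\|y\|_*-\frac14|y|^2$.*

(c) *If $\|\nabla G(x)\|_*<S$ and $|\nabla G(x)|<S$, then $G(x)\le A$.*

(d) *$\Omega\subset\sqrt\Lambda\,(B+D)$.*

(e) *$\Delta_G(x,x')\ge c_2\kappa^2\|x-x'\|^2/d$ whenever $x,x'\in\Omega$ and $\|x-x'\|\ge32/\kappa$.*

(f) *$\mathbf EG(x+sg)\ge G(x)+s^2/(6\sigma^2)$ whenever $x\in\Omega$ and $0<s\le\sigma$.*

*Proof.* Since $V$ is convex on $2B$ with values in $[0,1]$, it is 1-Lipschitz on $B$. Define

$$V_1(p)=\min_{v\in B}\big(V(v)+\|p-v\|\big)+\Lambda\big(\|p\|-\tfrac12\big)_+,$$

$$H(x)=\min_p\big(V_1(p)+|x-p|^2\big),\qquad G(x)=\mathbf EH(x+\sigma g).$$

The function $V_1$ is nonnegative, convex and $(\Lambda+1)$-Lipschitz. On $B$ it is the sum of $V$ and a convex function.

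Let $p(x)$ be the minimizer in the definition of $H(x)$, and let $u(x)=x-p(x)$. By the standard properties of the Moreau envelope, $H$ is convex and differentiable. Its gradient $2u(x)$ is 2-Lipschitz and is a subgradient of $V_1$ at $p(x)$. Also, $H$ inherits the Lipschitz constant of $V_1$. Averaging gives (a).

Jensen's inequality gives $H\le G$. From the definitions,

$$\|p(x)\|\le\tfrac12+H(x)/\Lambda,\qquad|u(x)|^2\le H(x).\tag{6}$$

This proves (d). Together with Markov's inequality, it also shows that

$$\mathbf P\big(p(x+\sigma g)\in B\big)\ge\tfrac34\qquad(x\in\Omega).\tag{7}$$

For $v\in\frac12B$ and any $w$, the choice $p=v$ shows that $G(v+w)\le\alpha+|w|^2$. Hence

$$\ell(0)\le\alpha+|w|^2-\langle y,v+w\rangle.$$

Minimizing over $v$ and $w$ gives (b).

Under the hypotheses of (c), convexity and (6) yield

$$G(x)\le G(0)+\langle\nabla G(x),p(x)+u(x)\rangle\le\alpha+S\big(\tfrac12+G(x)/\Lambda\big)+S\sqrt{G(x)}.$$

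Since $\Lambda\ge2S$ and $\alpha\le S/2$, we have $\frac12G(x)\le S+S\sqrt{G(x)}$. Hence $G(x)\le9S^2$.

For (e), let $p,u$ correspond to $x+\sigma g$, and let $p',u'$ correspond to $x'+\sigma g$. Using $\frac12(p+p')$ to bound $H$ at the midpoint, we get

$$\Delta_H(x+\sigma g,\,x'+\sigma g)\ge\Delta_{V_1}(p,p')+\tfrac14|u-u'|^2.$$

By (7), both $p$ and $p'$ lie in $B$ with probability at least $\frac12$. One of $\|p-p'\|$ and $\|u-u'\|$ is at least $\frac12\|x-x'\|$. Apply Lemma 2.1 in the first case and Lemma 2.2(i) in the second, and take expectations.

For (f), let $p,u$ correspond to $x$, and let $p',u'$ correspond to $x+\sigma g$. Then

$$H(x+\sigma g)-H(x)-\langle2u,\sigma g\rangle=\big[V_1(p')-V_1(p)-\langle2u,p'-p\rangle\big]+|u'-u|^2.$$

The bracket is nonnegative, and $u'-u=\sigma g+p-p'$. By (7) and Lemma 2.2(ii), with probability at least $\frac12$ we have both $p'\in B$ and $\sigma g+p\notin B+D$. In that event $|u'-u|>1$. Hence $G(x)-H(x)\ge\frac12$.

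The function $\chi(\tau)=\mathbf EH(x+\tau g)$ is convex, and we have shown that $\chi(\sigma)-\chi(0)\ge\frac12$. Therefore

$$\mathbf EG(x+sg)-G(x)=\chi\big(\sqrt{\sigma^2+s^2}\big)-\chi(\sigma)\ge\tfrac12\Big(\sqrt{1+s^2/\sigma^2}-1\Big)\ge\frac{s^2}{6\sigma^2}.\quad\square$$

Now fix $t$ with $1\le t\le c_0\sqrt d$, and put

$$s=12S\sigma^2t,\qquad\gamma=4s^2d,\qquad\beta=c_3t/\kappa.$$

Note that $\gamma$ is an absolute constant times $t^2/d$. Choose $c_0$ so small that

$$s\le\sigma,\qquad\gamma\le\tfrac14,\qquad7\sqrt\Lambda\,\sigma t\le1.$$

Choose $c_3\ge\max\{32,c_1\}$ so large that $c_2\kappa^2\beta^2/d>6\gamma$.

The minimum will be hidden at the random point $z=g/t$. Call $z$ *good* if $|g|\le2\sqrt d$ and $z\notin7\sqrt\Lambda(B+D)$. By Markov's inequality and Lemma 2.2(ii), this has probability at least $1-\frac14-4^{-d}>\frac23$. By Lemma 2.2(i), each good $z$ satisfies $\|z\|\le4\beta d$.

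For $0\le\lambda<1$, let

$$\Gamma(x,\lambda)=(1-\lambda)\,G\Big(\frac{x-\lambda z}{1-\lambda}\Big)-\lambda,\qquad G_z(x)=\inf_{0\le\lambda<1}\Gamma(x,\lambda).$$

The function $\Gamma$ is jointly convex, and it is $(\Lambda+1)$-Lipschitz in $x$. Thus $G_z$ is convex and $(\Lambda+1)$-Lipschitz, with $-1\le G_z\le G$ and $G_z(z)=-1$. Directly from the definition,

$$\ell\le G_z\quad\text{for each affine }\ell\le G\text{ such that }\ell(z)\le-1.\tag{8}$$

We add a blip that restores the value of $G$ where the two functions differ only slightly:

$$\varphi^z=G_z+\min\big\{G-G_z,\ (2\gamma-G+G_z)_+,\ (A+1-G)_+\big\}.$$

The blip lies between $0$ and $\gamma$. The function $\varphi^z$ is $3(\Lambda+1)$-Lipschitz, and its minimum is $\varphi^z(z)=-1$.

**4.2 LEMMA.** *If $z$ is good, then $\varphi^z$ is $4\beta$-convex.*

*Proof.* Since $\varphi^z\ge G_z$ and $G_z$ is convex, the required inequality holds whenever the blip vanishes at the middle point $y$ of the triple. So we may suppose that

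$$G(y)<A+1\qquad\text{and}\qquad G(y)<G_z(y)+2\gamma.$$

A chord of a convex function lies above the chords over its subsegments. It therefore suffices to show that $\Delta_{G_z}(y+h,y-h)\ge\gamma$ whenever $\|h\|=2\beta$.

If this fails, there are $\lambda_+$ and $\lambda_-$ such that

$$\tfrac12\Gamma(y+h,\lambda_+)+\tfrac12\Gamma(y-h,\lambda_-)<G_z(y)+\gamma\le G(y)+\gamma.\tag{9}$$

Let $\lambda=\frac12(\lambda_++\lambda_-)$. Then $\Gamma(y,\lambda)\le G(y)+\gamma$, while $\Gamma(y,0)=G(y)$.

If $\lambda\ge\frac14$, convexity gives $\Gamma(y,\frac14)\le G(y)+\gamma$. The point $v=(4y-z)/3$ then has $G(v)\le\frac43(A+\frac32)$, so $v\in\Omega$. By (d), $z=4y-3v$ belongs to $7\sqrt\Lambda(B+D)$, which is excluded. Thus $\lambda<\frac14$ and $\lambda_\pm<\frac12$.

Define $v_\pm$ by the equations

$$\pm h=(1-\lambda_\pm)(v_\pm-y)+\lambda_\pm(z-y),\tag{10}$$

so that $\Gamma(y\pm h,\lambda_\pm)=(1-\lambda_\pm)G(v_\pm)-\lambda_\pm$. Since $G\ge0$, (9) gives $G(v_\pm)\le4A+6$. Hence $v_\pm\in\Omega$.

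The argument of $G$ in $\Gamma(y\pm\frac12h,\frac12\lambda_\pm)$ is the convex combination of $\frac12(v_\pm+y)$ and $y$ with weights proportional to $2(1-\lambda_\pm)$ and $\lambda_\pm$. Consequently

$$\Gamma\big(y\pm\tfrac12h,\tfrac12\lambda_\pm\big)\le\tfrac12\Gamma(y\pm h,\lambda_\pm)+\tfrac12G(y)-(1-\lambda_\pm)\Delta_G(v_\pm,y).$$

The average of the two left sides is at least $G_z(y)$. Using (9) and $G(y)<G_z(y)+2\gamma$, we obtain

$$\Delta_G(v_+,y)+\Delta_G(v_-,y)\le6\gamma.$$

By (e) and the choice of $c_3$, it follows that $\|v_\pm-y\|<\beta$.

Adding the two equations (10) now gives $(\lambda_++\lambda_-)\|z-y\|<2\beta$. Subtracting them gives

$$2\|h\|<2\beta+|\lambda_+-\lambda_-|\,\|z-y\|<4\beta,$$

contrary to $\|h\|=2\beta$. □

**4.3 LEMMA.** *For each fixed $x\in E$,*

$$\mathbf P\big(z\text{ is good and }\varphi^z(x)\ne G(x)\big)\le e^{-t^2/8}.$$

*Proof.* Let $y=\nabla G(x)$, and suppose first that $\|y\|_*\ge S$ or $|y|\ge S$. Except with probability at most $e^{-t^2/2}$, we have $\langle y,z\rangle\le|y|$. By (b), the affine function $\ell$ tangent to $G$ at $x$ then satisfies

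$$\ell(z)\le\alpha-\tfrac12\|y\|_*+|y|-\tfrac14|y|^2\le-1.$$

Here we used that $|y|-\frac14|y|^2$ is always at most 1, and is at most $-S$ when $|y|\ge S$. By (8), $G_z(x)=G(x)$, and hence $\varphi^z(x)=G(x)$.

In the remaining case, $G(x)\le A$ by (c). We use the following inequality (see [BG]), valid for a differentiable convex function $f$ with $0<\mathbf E|\nabla f(g)|^2<\infty$ and for $a>0$:

$$\mathbf P\big(f(g)\le\mathbf Ef(g)-a\big)\le\exp\Big(-\frac{a^2}{2\,\mathbf E|\nabla f(g)|^2}\Big).\tag{11}$$

To recall the proof, let $P>0$ be the probability on the left, and let $g'$ have the law of $g$ conditioned on that event. Talagrand's transportation inequality [Ta] provides a coupling with $\mathbf E|g-g'|^2\le2\log(1/P)$. By convexity, $a\le\mathbf E\langle\nabla f(g),g-g'\rangle$, and the Cauchy–Schwarz inequality gives (11).

Take $f(g)=G(x-sg)$. By (f) and (a),

$$\mathbf Ef(g)\ge G(x)+2Sst,\qquad\big(\mathbf E|\nabla f(g)|^2\big)^{1/2}\le s(S+2s\sqrt d)\le2Ss.$$

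Thus, except with probability at most $e^{-t^2/8}$, the point $x'=x-sg$ satisfies $G(x')\ge G(x)+Sst$.

In that event, let $\ell'$ be tangent to $G$ at $x'$, with gradient $y'$. From $G(x)\ge G(x')+s\langle y',g\rangle$ we get $\langle y',z\rangle\le-S$. By (b), $\ell'(z)\le\alpha-S\le-1$. If $z$ is good, then (8) and (a) give

$$G_z(x)\ge\ell'(x)\ge G(x)-s^2|g|^2\ge G(x)-\gamma.$$

Since also $G(x)\le A$, the blip at $x$ is exactly $G(x)-G_z(x)$. Hence $\varphi^z(x)=G(x)$. □

**4.4 THEOREM.** *There are absolute constants $c_0,c_4>0$ such that the following holds for every $d$-dimensional Minkowski space $E$ and every $t$ with $1\le t\le c_0\sqrt d$. If an algorithm minimizes each 1-Lipschitz δ-convex function on $d\delta B$ with error less than $c_4\kappa(E)\delta/t$, then its cost is at least*

$$\tfrac49e^{t^2/8}-1.$$

*Proof.* Let $c_4=1/(12c_3(\Lambda+1))$. After rescaling the variable and the values, we have an algorithm that minimizes each $3(\Lambda+1)$-Lipschitz $4\beta$-convex function on $4\beta dB$ with error less than 1. Let $N$ be its cost.

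Run it on $\varphi^z$, with $z$ independent of its random choices. By Lemma 4.2, with probability at least $\frac23\cdot\frac23$ the point $z$ is good and the algorithm returns a point where $\varphi^z<0$.

Run it also on $G$, with the same random choices. The queries and the output of this second run are at most $N+1$ points, and they are independent of $z$. If $\varphi^z=G$ at all of them, the two runs coincide, and the output has $\varphi^z=G\ge0$. Lemma 4.3 therefore gives $\frac49\le(N+1)e^{-t^2/8}$. □

The inequalities (1) now follow from Theorem 3.3 with $R=d\delta$ and Theorem 4.4 with $t=4\sqrt{b\log d}$.

The functions in Theorem 4.4 satisfy $\varphi_r\le\min\varphi+2r$, and those used in its proof take values in a fixed interval of length $O(d\delta)$. Hence the radius in Theorem 3.4(i) is also optimal up to logarithmic factors, for every $E$, when $\epsilon=d^{-2}$.

When $\kappa(E)$ is bounded, an elementary example removes the logarithm from (1).

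**4.5 REMARK.** *For every $E$, if $N+1<\frac23\,2^d$ then $\operatorname{err}(E,N)\ge1/16$.*

*Proof.* With $z$ uniform in $\frac18\delta B$, let

$$\varphi(x)=\max\{\|x\|,\delta/4\}-(\delta/16-\|x-z\|)_+.$$

This function is 1-Lipschitz. It is at least $\|x\|$ everywhere, and equals $\|x\|$ outside $\frac14\delta B$. At a point $y$ of that ball its value is at most $\delta/4$, whereas $\frac12\|y+h\|+\frac12\|y-h\|\ge\delta/2$ when $\|h\|=\delta/2$. Hence $\varphi$ is δ-convex.

A fixed point lies within $\delta/16$ of $z$ with probability at most $2^{-d}$. Now argue as in Theorem 4.4, with $\max\{\|x\|,\delta/4\}$ in place of $G$. □

## 5. Estimation of κ(E)

**5.1 THEOREM.** *If $2\le p\le\infty$, then $\kappa(\mathbb R^d_p)=\frac12d^{1/p}$.*

*Proof.* The tree with nodes $\frac12(\pm e_1\pm\cdots\pm e_k)$, for $0\le k\le d$, gives the upper bound. For $p=\infty$, the lower bound is in Lemma 1.1. For finite $p$, Clarkson's inequality states that

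$$\tfrac12\|x+h\|_p^p+\tfrac12\|x-h\|_p^p\ge\|x\|_p^p+\|h\|_p^p.$$

Sum this, with weights $2^{-\text{depth}}$, over the inner nodes of a 1-tree in $rB$, passing to a limit of truncations if necessary. The result is $r^p\ge2^{-p}\,\mathbf ET$. □

**5.2 THEOREM.** *Let $1\le p\le2$ and $k=\min\{1/(p-1),\log_2d\}$. Then for $n\ge k$,*

$$\tfrac14\sqrt{n/k}\le\kappa_n(\mathbb R^d_p)\le3\sqrt{n/k}.$$

*Proof.* Let $q=1+1/k$. Then $p\le q\le2$ and $\|x\|_q\le\|x\|_p\le2\|x\|_q$. It is known [BCL] that

$$\tfrac12\|x+h\|_q^2+\tfrac12\|x-h\|_q^2\ge\|x\|_q^2+(q-1)\|h\|_q^2.$$

Summing as before gives $r^2\ge\mathbf ET/(16k)$, which is the lower bound.

For the upper bound, let $j=\lfloor k\rfloor$. The uniform probability vectors on the dyadic blocks of the first $2^j$ coordinates form a tree of height $j$ in $B$. Two siblings are at $l^1$-distance 2, and hence at $l^p$-distance at least $2\cdot2^{-j(1-1/p)}\ge1$. So $\kappa_j\le1$, and Lemma 1.1 gives $\kappa_n\le\lceil\sqrt{n/j}\,\rceil\le3\sqrt{n/k}$. □

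These results yield the table in the Introduction. For $p>2$, use (1) and Theorem 5.1, together with Remark 4.5 when $p=\infty$. For $p\le2$, Theorem 3.3 with $n=d/\log d$ still has polynomial cost, and by Theorem 5.2 its error has the order of the lower bound in (1). For $2<p<\infty$, the exact order of $\operatorname{err}(\mathbb R^d_p,d^b)$ within the stated range is not determined here.

We end by comparing $\kappa(E)$ with the constant for maximization. For a nonextreme point of a line-free closed convex body in $E$, divide its distance from the extreme points by half the length of a longest segment in the body centered at the point. The constant $\rho(E)$ of [HKL] is the supremum of these ratios.

**5.3 THEOREM.** *For every $d$-dimensional Minkowski space $E$,*

$$\kappa(E)\,\rho(E)\le2(d+1).$$

*Proof.* Let $0<\eta<\rho(E)$. By Lemma 5.7 of [HKL], there is a simplex $Z$ containing $0$, with vertices $v_0,\dots,v_d$ of norm 1, such that $\|x\|\le1/\eta$ whenever $\pm x\in Z$. Write $0=\sum\lambda_iv_i$ as a convex combination.

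Suppose that $|a_i|\le\lambda_i$ for all $i$, and put $b_i=\frac12(a_i-\lambda_i\sum_ja_j)$. Then $|b_i|\le\lambda_i$ and $\sum b_i=0$, so

$$\pm\tfrac12\sum a_iv_i=\sum(\lambda_i\pm b_i)v_i\in Z.$$

Hence $\|\sum a_iv_i\|\le2/\eta$.

Let $m_i=\lfloor2(d+1)\lambda_i\rfloor$, so that $\sum m_i\ge d+1$. Starting from $0$, run for each $i$ in turn a simple random walk with steps $\pm\frac12v_i$, stopping when its displacement is $\pm\frac12m_iv_i$. This defines a 1-tree of mean height $\sum m_i^2\ge d$.

Each node has the form $(d+1)\sum a_iv_i$ with $|a_i|\le\lambda_i$. Therefore $\kappa(E)\le2(d+1)/\eta$. Let $\eta$ tend to $\rho(E)$. □

Thus, whenever $\rho(E)$ has its largest possible order $d$, the 1-Lipschitz δ-convex functions on a ball of radius $R$ can be minimized to within $O(\delta)$ at a cost polynomial in $d$ and $R/\delta$.
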